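# The Number of Antennas Needed for On-Grid Sparse Recovery in Wideband MIMO Radars

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, how many antennas a collocated wideband MIMO radar needs to stably recover a fixed scene of $K$ targets. The targets lie on a large range-angle grid of $N$ points, spaced within a constant factor of the Rayleigh resolution. For linear ($D=1$) or planar ($D=2$) arrays and fractional bandwidth $\beta$, the required product of the numbers of transmit and receive antennas is $\min\{K,(K/\beta)^{D/(D+1)}\}$. At fixed $\beta$, a linear array thus needs about $K^{1/4}$ antennas, whereas the narrowband model and the restricted isometry property (RIP) both require at least order $K^{1/2}$. Random arrays attain the bound with high probability, in polynomial time and with near-oracle noise performance. For $K\ge\beta^{-D}$ we also construct explicit arrays, within a factor $N^\epsilon$ of the bound, that determine all $K$-target scenes simultaneously. For these arrays the noise amplification is bounded by a polynomial in $N$, and no efficient decoder is claimed.

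**Index Terms**—Wideband MIMO radar, sparse arrays, uniform recovery, antenna placement.

## I. INTRODUCTION

Compressive sensing MIMO radars aim to reach the resolution of a large aperture with few antennas. Li and Petropulu [1] gave RIP conditions for arbitrary arrays with $M_t$ transmitters and $M_r$ receivers, using order $K^2\log N$ samples per receiver. They then sought the fewest antennas that satisfy those conditions. For virtual uniform arrays, the number of samples was reduced to nearly linear in $K$ in [2]. For random arrays, [3], [4] give nonuniform guarantees with $M_tM_r$ nearly linear in $K$. All of these works use the narrowband model. In that model the echoes from one range-Doppler bin span at most $M_tM_r$ dimensions, so $M_tM_r\ge K$ is necessary once the grid has $K$ angles.

Across a large aperture, however, the echo of a target moves through many range cells. Each transmit-receive pair then observes a band-limited tomographic projection of the scene; see, e.g., [5]. This effect is known to lower the sidelobes of sparse arrays [6], and [7] uses it for angle imaging without a sparsity assumption. In tomography, [8] proves sparse recovery from a number of random views that is nearly linear in the sparsity. The work in [9] needs only a few views, but requires enough bandwidth to separate all targets within each view. These results do not determine how many antennas are needed at the native resolution of the radar.

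We show that the required value of $M_tM_r$ is governed by

$$\mu(K)\triangleq\min\left\{K,\ (K/\beta)^{D/(D+1)}\right\}.\tag{1}$$

Equivalently, $M=M_tM_r$ virtual antennas support about $M+\beta M^2$ targets with linear arrays, and about $M+\beta M^{3/2}$ with planar arrays. Theorem 1 attains (1) up to logarithmic factors, for each fixed on-grid scene with arbitrary amplitudes. Theorem 2 is a converse for all antenna placements in the aperture, on large enough grids. Theorem 3 shows that for $K\ge\beta^{-D}$ the same exponent holds uniformly over all scenes, if polynomial noise amplification is allowed.

Several ingredients are borrowed. Iterating medians of independent estimates follows [10], [11], and the thresholding step follows [12]. Lemma 1 is an elementary transversality bound of the kind studied in multilinear Kakeya theory [13]. The explicit arrays use aliasing modulo primes, as in [14], and reuse one seed at all scales, in the spirit of block-source extraction [15].

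Section II describes the wideband model. Section III proves the three theorems. Section IV gives an example showing that an RIP analysis cannot reach (1), and Section V concludes.

## II. SIGNAL MODEL

The radar operates in the band $[f_0,f_0+B]$, where $\beta\triangleq B/f_0\in(0,1]$. Frequencies are written as $\nu f_0$ with $\nu\in[1,1+\beta]$. The targets are far-field points whose reflection coefficients do not depend on frequency. We treat stationary targets, or a single Doppler bin.

A target has delay $r/f_0$ and direction cosines $\Delta\mathbf t$ along the array axes, where $\Delta$ is the angular grid step. As in [1], targets lie on a grid, here with delay step $2/B$:

$$\mathbf p=(r,\mathbf t)\in\mathcal G\triangleq\tfrac2\beta\{0,\dots,N_\tau-1\}\times\{0,\dots,N_\theta-1\}^D .$$

We put $N\triangleq|\mathcal G|$ and take $K\le N$.

Antenna positions are measured in units of $\lambda_0/\Delta$, where $\lambda_0$ is the wavelength at $f_0$. One unit is the Rayleigh aperture for the step $\Delta$. Transmit positions $\mathbf a$ and receive positions $\mathbf b$ lie in $[0,A]^D$, for a constant $A$ chosen as follows. Fix $\mathbf o_1,\dots,\mathbf o_{2D+1}\in[0,\infty)^D$ such that any $D+1$ points from distinct cubes $\mathbf o_\alpha+[0,2]^D$ are affinely independent. Then fix $A\ge5$ such that all cubes $\mathbf o_\alpha+[0,1]^D$ lie in $[0,A]^D$. For $D=1$ one can take the points $0,3,6$ and $A=7$. For $D=2$ one can take the vertices of a large regular pentagon.

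Write $\mathrm e(x)\triangleq\exp(2\pi\sqrt{-1}\,x)$. For a scene $\mathbf s\in\mathbb C^{\mathcal G}$ define

$$\pi_{\mathbf d}(\mathbf p)\triangleq r+\mathbf d\cdot\mathbf t,\qquad \hat s(\boldsymbol\xi)\triangleq\sum_{\mathbf p}s_{\mathbf p}\,\mathrm e(-\boldsymbol\xi\cdot\mathbf p).$$

The pair with virtual position $\mathbf d=\mathbf a+\mathbf b$ has frequency response

$$\sum_{\mathbf p}s_{\mathbf p}\,\mathrm e\big(-\nu\pi_{\mathbf d}(\mathbf p)\big)=\hat s(\nu,\nu\mathbf d).\tag{2}$$

The narrowband model replaces $\nu\mathbf d$ by $\mathbf d$ in (2). Whatever the waveforms, the echoes depend on the scene only through these responses. We denote the largest response by

$$\|\mathbf s\|_{\rm arr}\triangleq\max_{\mathbf a,\mathbf b}\ \max_{\nu\in[1,1+\beta]}\big|\hat s(\nu,\nu(\mathbf a+\mathbf b))\big|,$$

where the first maximum is over the antennas of the array.

For sampling we use stepped-frequency waveforms. Each transmitter emits $L_0$ tones of its own, and each receiver records one sample of (2) for each of the $L=M_tL_0$ tones. Stacking the samples gives

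$$\mathbf z=\Psi\mathbf s+\mathbf n\in\mathbb C^{LM_r}.\tag{3}$$

The noise entries are independent, have zero mean and variance at most $\sigma^2$, and are independent of the positions and tones. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A$ and the points $\mathbf o_\alpha$.

## III. MAIN RESULTS

The interference seen by one part of the aperture can be strong on many grid points. The following lemma limits how often it can be strong for $D+1$ separated parts at once.

**Lemma 1:** Let $\mathbf d_0,\dots,\mathbf d_D$ lie in distinct cubes $\mathbf o_\alpha+[0,2]^D$. Let $g_0,\dots,g_D\in L^2(\mathbb R)$ be continuous, with spectra in $[1,1+\beta]$. Then

$$\sum_{\mathbf q\in\mathcal G}\prod_{i=0}^D|g_i(\pi_{\mathbf d_i}(\mathbf q))|^2\le C\beta\prod_{i=0}^D\|g_i\|_{L^2}^2 .$$

*Proof:* Put $G=\prod_i g_i\circ\pi_{\mathbf d_i}$. By compactness, the determinant of the forms $\pi_{\mathbf d_i}$ is bounded away from zero. A change of variables gives $\int|G|^2\le C\prod_i\|g_i\|_{L^2}^2$.

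The spectrum of $G$ consists of points $\sum_i\nu_i(1,\mathbf d_i)$, so it lies in a cube of side $C\beta$. This cube is covered by at most $C$ disjoint translates of $[0,\beta/2)\times[0,1)^D$. Split $G$ accordingly. By Parseval's identity, the sum of squared moduli of each piece over $\frac2\beta\mathbb Z\times\mathbb Z^D$ equals $\beta/2$ times its squared $L^2$ norm. The Cauchy–Schwarz inequality completes the proof. ∎

### A. Observations on the Back-Projection of a Random Subarray

Consider $m_t$ transmitters and $m_r$ receivers placed uniformly in $[0,A]^D$, with tones uniform in $[1,1+\beta]$, all independent. Define

$$w(\nu,\mathbf a)\triangleq(A\nu)^D\,\mathbf 1\{\nu\mathbf a\in[0,1]^D\},\qquad W_\alpha\triangleq w(\nu,\mathbf a)\,w(\nu,\mathbf b-\mathbf o_\alpha).$$

These weights are bounded. For every $\nu$ and every $\mathbf t\in\mathbb Z^D$,

$$\mathbb E_{\mathbf a}\{w(\nu,\mathbf a)\mathrm e(\nu\mathbf a\cdot\mathbf t)\}=\mathbb E_{\mathbf b}\{w(\nu,\mathbf b-\mathbf o_\alpha)\mathrm e(\nu\mathbf b\cdot\mathbf t)\}=\mathbf 1\{\mathbf t=\mathbf 0\}.\tag{4}$$

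Also, the functions $\nu\mapsto\mathrm e(\nu r)$, $r\in\frac2\beta\mathbb Z$, are orthonormal under $\mathbb E_\nu$.

Fix any $\mathbf y\in\mathbb C^{\mathcal G}$. These two facts give $\mathbb E\{w(\nu,\mathbf a)|\hat y(\nu,\nu(\mathbf a+\mathbf b))|^2\}=\|\mathbf y\|_2^2$, and hence

$$\mathbb E\,|W_\alpha\,\hat y(\nu,\nu(\mathbf a+\mathbf b))|^2\le C\|\mathbf y\|_2^2.\tag{5}$$

From the noisy samples $z(\nu,\mathbf a,\mathbf b)$ of the scene $\mathbf y$, form the $2D+1$ back-projections

$$Y_\alpha(\mathbf q)\triangleq\frac1{m_tm_rL_0}\sum_{\mathbf a,\mathbf b,\nu}W_\alpha\,z(\nu,\mathbf a,\mathbf b)\,\mathrm e(\nu\pi_{\mathbf a+\mathbf b}(\mathbf q)),\tag{6}$$

where $\nu$ runs over the tones of transmitter $\mathbf a$. Given the positions, the mean of $Y_\alpha(\mathbf q)$ is the average over all pairs of

$$f(\mathbf a,\mathbf b)\triangleq g_{\mathbf a,\mathbf b}(\pi_{\mathbf a+\mathbf b}(\mathbf q)),\qquad g_{\mathbf a,\mathbf b}(x)\triangleq\mathbb E_\nu\{W_\alpha\,\hat y(\nu,\nu(\mathbf a+\mathbf b))\,\mathrm e(\nu x)\}.$$

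By (4) and orthonormality, $\mathbb Ef=y_{\mathbf q}$, so (6) is unbiased. Its variance has four contributions.

*Case (i), noise:* The contribution is at most $C\sigma^2/(m_tm_rL_0)$.

*Case (ii), choice of tones:* Given the positions, the noiseless part of (6) is an average of $m_tL_0$ independent terms. By Jensen's inequality and (5), the contribution is at most $C\|\mathbf y\|_2^2/(m_tL_0)$.

The rest is the variance of the average of $f$. Two pairs that share no antenna are independent, so two cases remain.

*Case (iii), pairs sharing exactly one antenna:* Their covariances contribute at most $U_\alpha(\mathbf q)/\min(m_t,m_r)$, where

$$U_\alpha(\mathbf q)\triangleq\mathbb E|\mathbb E_{\mathbf b}f|^2+\mathbb E|\mathbb E_{\mathbf a}f|^2 .$$

For $\mathbf q=(r,\mathbf t)$, (4) gives

$$\mathbb E_{\mathbf b}f=\mathbb E_\nu\Big\{w(\nu,\mathbf a)\sum_{r'}y_{(r',\mathbf t)}\,\mathrm e(\nu(r-r'))\Big\},$$

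and similarly for $\mathbb E_{\mathbf a}f$. Bessel's inequality in $r$, summed over $\mathbf t$, yields

$$\sum_{\mathbf q}U_\alpha(\mathbf q)\le C\|\mathbf y\|_2^2.\tag{7}$$

*Case (iv), identical pairs:* The contribution is at most $V_\alpha(\mathbf q)/(m_tm_r)$, where $V_\alpha(\mathbf q)\triangleq\mathbb E|f|^2$. By (5), $V_\alpha(\mathbf q)\le C\|\mathbf y\|_2^2$. By (5) and Plancherel's theorem, $\mathbb E\|g_{\mathbf a,\mathbf b}\|_{L^2}^2\le C\|\mathbf y\|_2^2/\beta$. Moreover, $g_{\mathbf a,\mathbf b}=0$ unless $\mathbf a+\mathbf b\in\mathbf o_\alpha+[0,2]^D$.

Take any set $I$ of $D+1$ indices. Apply Lemma 1 with an independent pair $(\mathbf a,\mathbf b)$ for each $\alpha\in I$, and take expectations. This gives

$$\sum_{\mathbf q}\prod_{\alpha\in I}V_\alpha(\mathbf q)\le C\beta^{-D}\|\mathbf y\|_2^{2(D+1)}.$$

Let $V_*(\mathbf q)$ be the median of the $2D+1$ numbers $V_\alpha(\mathbf q)$. At least $D+1$ of them are at least $V_*(\mathbf q)$, so $\sum_{\mathbf q}V_*(\mathbf q)^{D+1}$ obeys a bound of the same form. Hölder's inequality and the pointwise bound on $V_\alpha$ now give

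$$\sum_{\mathbf q\in\mathcal Q}V_*(\mathbf q)\le C\mu(K)\|\mathbf y\|_2^2\qquad\text{whenever }|\mathcal Q|\le2K.\tag{8}$$

### B. Recovery with Random Arrays

Fix an integer $T\ge1$ and $\delta\in(0,1)$. Let $J_0$ be the least odd integer with $J_0\ge8\log(5NT/\delta)$, and put $J=TJ_0$. Divide the antennas by index into $J$ disjoint subarrays, with $m_t=\lfloor M_t/J\rfloor$ and $m_r=\lfloor M_r/J\rfloor$. Medians of complex numbers are taken separately in the real and imaginary parts.

Start from $\mathbf s^{(0)}=\mathbf 0$. For $i=0,\dots,T-1$, do the following.

1. Compute (6) from the data $\mathbf z-\Psi\mathbf s^{(i)}$ on each of $J_0$ unused subarrays.
2. At each $\mathbf q$, take the median over the subarrays and then the median over $\alpha$. Call the result $\tilde{\mathbf y}$.
3. Obtain $\mathbf s^{(i+1)}$ by keeping the $K$ entries of $\mathbf s^{(i)}+\tilde{\mathbf y}$ of largest modulus.

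The running time is polynomial in $N$, $L$ and $M_r$.

**Theorem 1:** Let the positions and tones be independent and uniform, and suppose that

$$M_tM_r\ge CJ^2\mu(K),\qquad \min(M_t,M_r)\ge CJ,\qquad L\ge CJK.\tag{9}$$

Fix any $\mathbf s\in\mathbb C^{\mathcal G}$, and let $\mathbf s_K$ be a best $K$-term approximation of it. With probability at least $1-\delta$,

$$\|\mathbf s^{(T)}-\mathbf s\|_2\le2^{-T}\|\mathbf s\|_2+6\|\mathbf s-\mathbf s_K\|_2+CJ\sigma\sqrt{\frac K{LM_r}}.\tag{10}$$

*Proof:* At iteration $i$, the residual $\mathbf y=\mathbf s-\mathbf s^{(i)}$ is independent of the unused subarrays, their tones and their noise. Condition on it. By Section III-A, the mean squared error of $Y_\alpha(\mathbf q)$ is at most

$$\mathcal E_\alpha(\mathbf q)\triangleq\frac{V_\alpha(\mathbf q)}{m_tm_r}+\frac{\sum_{\alpha'}U_{\alpha'}(\mathbf q)}{\min(m_t,m_r)}+\frac{C\|\mathbf y\|_2^2}{m_tL_0}+\frac{C\sigma^2}{m_tm_rL_0}.$$

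By Chebyshev's inequality, each subarray has error at most $2\mathcal E_\alpha(\mathbf q)^{1/2}$ with probability at least $3/4$. By Hoeffding's inequality, a majority of the subarrays do so with probability at least $1-\exp(-J_0/8)$. A union bound makes this true for all $\mathbf q$, $\alpha$ and $i$ with probability at least $1-\delta$.

On this event, the real and imaginary parts of each first median have error at most $2\mathcal E_\alpha(\mathbf q)^{1/2}$. A majority of the indices $\alpha$ have $V_\alpha(\mathbf q)\le V_*(\mathbf q)$. Hence $|\tilde y_{\mathbf q}-y_{\mathbf q}|^2$ is at most $8\mathcal E_\alpha(\mathbf q)$ with $V_\alpha$ replaced by $V_*$. By (7)–(9), every set $\mathcal Q$ of at most $2K$ points satisfies

$$\|(\tilde{\mathbf y}-\mathbf y)_{\mathcal Q}\|_2\le\tfrac14\|\mathbf y\|_2+CJ\sigma\sqrt{K/(LM_r)}.$$

Put $\mathbf u=\mathbf s^{(i)}+\tilde{\mathbf y}=\mathbf s+\tilde{\mathbf y}-\mathbf y$, and let $\mathcal Q$ be the union of the supports of $\mathbf s^{(i+1)}$ and $\mathbf s_K$. Since $\mathbf s^{(i+1)}$ is a best $K$-term approximation of $\mathbf u$, we have $\|\mathbf s^{(i+1)}-\mathbf s_K\|_2\le2\|(\mathbf u-\mathbf s_K)_{\mathcal Q}\|_2$. Therefore

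$$\|\mathbf s^{(i+1)}-\mathbf s\|_2\le\tfrac12\|\mathbf s^{(i)}-\mathbf s\|_2+3\|\mathbf s-\mathbf s_K\|_2+CJ\sigma\sqrt{K/(LM_r)}.$$

Iterating gives (10). ∎

**Remark 1:** If $2^{-T}$ and $\delta$ are polynomially small in $N$, then $J=O(\log^2N)$. Least squares with known support has mean squared error at least $K\sigma^2/(LM_r)$ at noise variance $\sigma^2$. The noise term in (10) is thus within a factor $O(J)$ of the oracle error. No randomness is assumed in the target positions or phases.

### C. About the Necessity of $\mu(K)$

**Theorem 2:** Let $M=M_tM_r\le c\,\mu(K)$, and suppose that $N_\theta\ge CM^{1/D}$ and $N_\tau\ge K/M$. There is a set $\mathcal Q\subset\mathcal G$ with $K/2\le|\mathcal Q|\le K$ and the following property. For every placement of the antennas in $[0,A]^D$, the scenes supported on $\mathcal Q$ contain a subspace of dimension at least $|\mathcal Q|/2$ on which

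$$\|\mathbf s\|_{\rm arr}\le\sqrt K\exp(-cK/M)\,\|\mathbf s\|_2.\tag{11}$$

*Proof:* Put $C_1=\lceil19(1+AD)\rceil$, $n_\theta=\lceil(2C_1M)^{1/D}\rceil$ and $n_\tau=\lfloor K/n_\theta^D\rfloor$. For small $c$, the hypothesis gives $n_\tau\ge\max(1,\beta n_\theta)$. Also, $n_\tau$ lies between a constant multiple of $K/M$ and $K/M$. Let $\mathcal Q$ be a box of $n_\tau$ consecutive delays and $n_\theta$ consecutive angles along each axis.

Fix a virtual position $\mathbf d\in[0,2A]^D$. On $\mathcal Q$, the values of $\pi_{\mathbf d}$ lie within $(1+AD)n_\tau/\beta$ of some number $x_{\mathbf d}$. With $\nu_c=1+\beta/2$ and $k_0=C_1n_\tau$, impose the conditions

$$\sum_{\mathbf p\in\mathcal Q}s_{\mathbf p}\,\mathrm e(-\nu_c\pi_{\mathbf d}(\mathbf p))\,(\pi_{\mathbf d}(\mathbf p)-x_{\mathbf d})^k=0,\qquad0\le k<k_0.$$

Over all virtual positions, these are at most $Mk_0\le|\mathcal Q|/2$ linear conditions.

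The phase $2\pi(\nu-\nu_c)(\pi_{\mathbf d}(\mathbf p)-x_{\mathbf d})$ has modulus at most $k_0/6$. Expand its exponential in (2) by Taylor's formula. The first $k_0$ terms vanish, and the remainder is at most

$$\|\mathbf s\|_1\,(k_0/6)^{k_0}/k_0!\le2^{-k_0}\sqrt K\,\|\mathbf s\|_2 .\qquad ∎$$

**Remark 2:** The set $\mathcal Q$ does not depend on the positions, so the converse also applies to random arrays and nonuniform guarantees. Let $\mathbf s$ be standard complex Gaussian on $\mathcal Q$, and let the noise be complex Gaussian with variance $\sigma^2$. By (11), every estimator has mean squared error at least

$$\operatorname{tr}\big(\mathbf I+\sigma^{-2}\Psi_{\mathcal Q}^H\Psi_{\mathcal Q}\big)^{-1}\ge\frac{|\mathcal Q|/2}{1+\sigma^{-2}LM_rK\exp(-2cK/M)}.$$

Suppose that $M\le\mu(K)/\log^2N$, and that $L$ and $1/\sigma$ are at most polynomial in $N$. Then, as $N\to\infty$, the error is at least $1/2-o(1)$ times the expected energy of the scene.

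### D. Explicit Arrays for Uniform Recovery

We now place the antennas deterministically, so that one array serves all scenes. The virtual array will be a union of sumsets with one summand per distance scale. Each summand cancels the interference arriving from its own scale.

Fix an integer $h\ge6$. In this subsection, constants may depend on $h$. Let

$$\Gamma=\max\{\Gamma_0,\lceil N^{1/h^2}\rceil\},\qquad Q=\Gamma^h,\qquad H=3h,$$

where $\Gamma_0$ is a large enough integer depending on $h$. Assume $K\ge\beta^{-D}$, so that $\mu(K)=(K/\beta)^{D/(D+1)}$ and $1/\beta\le N$.

*Construction.* Let $\boldsymbol\gamma=1$ if $D=1$, and $\boldsymbol\gamma=(1,Q^2)$ if $D=2$. A *design* consists of a seed $\ell\in\{0,\dots,Q^5-1\}$ and powers $n_1,\dots,n_H$ of $\Gamma$ such that

$$\Gamma\le n_i\le Q^5,\qquad \prod_in_i\le Q^{29}\mu(K).\tag{12}$$

Let $P_i$ be the $(1+(\ell\bmod n_i))$-th prime larger than $\Gamma$. Chebyshev's prime estimate gives $P_i\le\Gamma n_i$. With fractional parts taken coordinatewise, put

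$$\Omega_0=\mathbb Z^D\cap[0,4Q^2]^D,\qquad\Omega_i=\big\{\Gamma Q^{1-i}\operatorname{frac}(l\boldsymbol\gamma/P_i):0\le l<P_i\big\}.$$

Each of these sets contains $\mathbf 0$ and has at most $Q^6$ points. The product of their sizes is at most $Q^{38}\mu(K)$. There are at most $(5h)^HQ^5\le Q^6$ designs.

For each design, take the longest initial segment of $\Omega_0,\dots,\Omega_H$ whose sizes have product at most $\max(1,M_t/Q^6)$. Place transmitters on $Q^{-2}$ times the sumset of this segment. Place receivers on $Q^{-2}$ times the sumset of the remaining sets. An empty sumset is $\{\mathbf 0\}$.

If any sets remain, the product of their sizes is at most $Q^{50}\mu(K)/M_t$. The union over all designs therefore has at most $M_t$ transmitters and at most $\max(1,Q^{56}\mu(K)/M_t)$ receivers, all in $[0,5]^D$. Its virtual array contains $Q^{-2}(\Omega_0+\dots+\Omega_H)$ for every design.

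The next lemma finds a point that has few interferers in one direction. Let $\pi_0,\dots,\pi_D$ be linear coordinates on $\mathbb R^{D+1}$. Put $|\mathbf p|=\max_\alpha|\pi_\alpha(\mathbf p)|$, and let $\mathcal B(\mathbf p,\rho)$ be the closed ball in this norm. A *level-$i$ cell* is a half-open cube of the grid of side $Q^{i+1}$ in these coordinates. For a set $E$, let $c_{\alpha,i}(\mathbf p,E)$ be the number of level-$i$ cells that meet

$$\big\{\mathbf q\in E:\ |\mathbf q-\mathbf p|\le3Q^{i+2},\ |\pi_\alpha(\mathbf q-\mathbf p)|\le\Gamma Q^{i+1}\big\}.$$

If $\mathbf p\in E$, then $1\le c_{\alpha,i}(\mathbf p,E)\le Q^4$.

**Lemma 2:** Let $R=(4h)^H$, and let $E_0\subset\dots\subset E_R$ be nonempty sets. Suppose that $E_R$ meets at most $Z$ level-1 cells. Then there are $j<R$ and $\mathbf p\in E_j$ such that

$$\prod_{\alpha=0}^D\prod_{i=1}^Hc_{\alpha,i}(\mathbf p,E_{j+1})\le Q^{21}Z^D.$$

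*Proof:* Put $R_i=(4h)^i$ and $\rho_i=16hQ^{i+2}$. Let $Z_i(\mathbf p)$ be the number of level-1 cells that meet $E_R\cap\mathcal B(\mathbf p,\rho_i)$. We prove the following by induction on $i$. If $\mathbf p\in E_j$ and $j+R_i\le R$, then there are $j'\in[j,j+R_i)$ and $\mathbf q\in E_{j'}\cap\mathcal B(\mathbf p,\rho_i)$ with

$$\prod_\alpha\prod_{l=1}^{i}c_{\alpha,l}(\mathbf q,E_{j'+1})\le\Gamma^{7i}Z_i(\mathbf p)^D.\tag{13}$$

The case $i=H$, $j=0$ gives the lemma. For $i=0$, take $\mathbf q=\mathbf p$ and $j'=j$.

Let $i\ge1$. For $0\le a\le4h$, let $\mathcal C_a$ be the set of level-$i$ cells that meet

$$E_{j+aR_{i-1}}\cap\mathcal B(\mathbf p,4aQ^{i+2}).\tag{14}$$

Since $1\le|\mathcal C_a|\le Q^4=\Gamma^{4h}$, some $a<4h$ has $|\mathcal C_{a+1}|\le\Gamma|\mathcal C_a|$. Fix this $a$. In each cell $x\in\mathcal C_a$ choose a point $\mathbf p_x$ of (14). The induction hypothesis at $\mathbf p_x$ gives $\mathbf q_x$ and $j_x$ with

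$$j_x+1\le j+(a+1)R_{i-1},\qquad|\mathbf q_x-\mathbf p_x|\le\rho_{i-1}\le\Gamma Q^{i+1}.$$

Index the level-$i$ cells by $\mathbb Z^{D+1}$. Every cell counted by $c_{\alpha,i}(\mathbf q_x,E_{j_x+1})$ belongs to $\mathcal C_{a+1}$, and its $\alpha$-th index is within $2\Gamma$ of that of $x$. A choice of one such cell for each $\alpha$ thus leaves at most $(5\Gamma)^{D+1}$ possibilities for $x$. Hence

$$\sum_{x\in\mathcal C_a}\prod_\alpha c_{\alpha,i}(\mathbf q_x,E_{j_x+1})\le(5\Gamma|\mathcal C_{a+1}|)^{D+1}\le125\,\Gamma^6|\mathcal C_a|^{D+1}.$$

The balls $\mathcal B(\mathbf p_x,\rho_{i-1})$ lie in $\mathcal B(\mathbf p,\rho_i)$, and each level-1 cell meets at most $C$ of them. Hence

$$\sum_{x\in\mathcal C_a}Z_{i-1}(\mathbf p_x)\le CZ_i(\mathbf p).$$

By Markov's inequality, some $x$ contributes at most three times the average to both sums. For $\mathbf q=\mathbf q_x$ and $j'=j_x$, the left side of (13) is then at most

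$$375\,\Gamma^6|\mathcal C_a|^D\cdot\Gamma^{7(i-1)}\big(3CZ_i(\mathbf p)/|\mathcal C_a|\big)^D\le\Gamma^{7i}Z_i(\mathbf p)^D.\qquad ∎$$

**Theorem 3:** For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Suppose that $\beta^{-D}\le K\le N$, and let $M_t,M_r$ be any positive integers with

$$M_tM_r\ge C_\epsilon N^\epsilon(K/\beta)^{D/(D+1)}.\tag{15}$$

Then the construction with $h=\max(6,\lceil56/\epsilon\rceil)$ uses at most $M_t$ transmitters and $M_r$ receivers, and every $2K$-sparse $\mathbf s\in\mathbb C^{\mathcal G}$ satisfies

$$\|\mathbf s\|_2\le C_\epsilon N^{C_\epsilon}\|\mathbf s\|_{\rm arr}.\tag{16}$$

*Proof:* Since $Q^{56}\le CN^\epsilon$, the antenna counts follow from (15).

From now on $N$ serves only as an upper bound for $K$, $1/\beta$ and $N_\theta$. We increase it by a bounded factor so that $N=Q^h$. Call a quantity *negligible* if it is at most $C_m\Gamma^{-m}$ for every $m$, with $C_m$ depending only on $m$ and $h$. Multiplication by a fixed power of $N$ preserves this property. Vectors in $\mathbb R^D$ carry the maximum norm. Normalize $\|\mathbf s\|_2=1$, so that $\|\mathbf s\|_1\le N$.

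*Step 1: localization in frequency.* The function $\hat s$ has period $\beta/2$ in its first variable and period $1$ in the others. Its mean square is $1$. So $|\hat s(\boldsymbol\xi_0)|\ge1$ at some point

$$\boldsymbol\xi_0=(\nu_0,\boldsymbol\omega_0)\in[1+\tfrac\beta4,1+\tfrac{3\beta}4]\times[1,2]^D.$$

For $1\le\alpha\le D$, let $\boldsymbol\omega_\alpha$ be $\boldsymbol\omega_0$ plus the $\alpha$-th unit vector. For $0\le\alpha\le D$, put

$$\boldsymbol\xi_\alpha=(\nu_0,\boldsymbol\omega_\alpha),\qquad\mathbf d_\alpha=\boldsymbol\omega_\alpha/\nu_0\in[\tfrac12,3]^D,\qquad\pi_\alpha=\pi_{\mathbf d_\alpha}.$$

Since $\pi_\alpha-\pi_0=t_\alpha/\nu_0$ for $\alpha\ge1$, these forms are coordinates. Their norm $|\cdot|$ is equivalent to the Euclidean norm, with absolute constants.

Fix a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Define $\kappa$ and $F$ through their Fourier transforms:

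$$\hat\kappa(\boldsymbol\zeta)=\chi(Q\zeta_0/\beta)\prod_{l=1}^D\chi(Q\zeta_l),\qquad\hat F(\boldsymbol\zeta)=\hat s(\boldsymbol\xi_\alpha+\boldsymbol\zeta)\,\hat\kappa(\boldsymbol\zeta).$$

By periodicity, $F$ does not depend on $\alpha$. Explicitly, $F(\mathbf p)=\sum_{\mathbf q}s_{\mathbf q}\mathrm e(-\boldsymbol\xi_0\cdot\mathbf q)\kappa(\mathbf p-\mathbf q)$. Thus $\|F\|_{L^1}\le CN$ and $|\int F|\ge1$.

Let $\mathcal U$ be the union of the boxes centered at the targets, with half-sides $\Gamma Q/\beta$ in $r$ and $\Gamma Q$ in $\mathbf t$. Outside $\mathcal U$, both the supremum and the integral of $|F|$ are negligible. The set $\mathcal U$ has volume at most $N^3$ and meets at most $CK/\beta$ level-1 cells. Therefore the sets

$$E_j=\{|F|>\tau_j\},\qquad\tau_j=N^{-4-17j},\qquad0\le j\le R,$$

are nonempty and contained in $\mathcal U$.

Apply Lemma 2 and take the index $\alpha$ with the smallest product. This gives $j<R$, $\mathbf p\in E_j$ and $\alpha$ such that

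$$\prod_{i=1}^Hc_i\le Q^{11}\mu(K),\qquad c_i\triangleq c_{\alpha,i}(\mathbf p,E_{j+1}).\tag{17}$$

These choices are fixed for the rest of the proof.

*Step 2: an aliasing identity.* With $\boldsymbol\zeta=(\nu,\nu\mathbf d)-\boldsymbol\xi_\alpha$, define

$$\Phi(\mathbf d)=\int\hat s(\nu,\nu\mathbf d)\,\hat\kappa(\boldsymbol\zeta)\,\mathrm e(\boldsymbol\zeta\cdot\mathbf p)\,\nu^D\,d\nu,\qquad F_{\mathbf k}=\int\Phi(\mathbf d)\,\mathrm e(Q^2\mathbf k\cdot\mathbf d)\,d\mathbf d$$

for $\mathbf k\in\mathbb Z^D$. A change of variables gives $F_{\mathbf 0}=F(\mathbf p)$. The function $\Phi$ is smooth and supported within $4/Q$ of $\mathbf d_\alpha$. Only frequencies inside the band enter its definition, so $|\Phi(\mathbf d)|\le C\|\mathbf s\|_{\rm arr}$ at every virtual position.

Let $w$ be a positive measure of mass at most $2$ on $\Omega_1+\dots+\Omega_H$, for some design. Put $\hat w(\mathbf k)=\sum_{\mathbf u}w_{\mathbf u}\mathrm e(-\mathbf k\cdot\mathbf u)$. Poisson summation gives

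$$\Big|\sum_{\mathbf k}\hat w(\mathbf k)F_{\mathbf k}\Big|=Q^{-2D}\Big|\sum_{\mathbf u}w_{\mathbf u}\sum_{\mathbf l\in\mathbb Z^D}\Phi\Big(\frac{\mathbf l+\mathbf u}{Q^2}\Big)\Big|\le C\|\mathbf s\|_{\rm arr},\tag{18}$$

because only $\mathbf l\in\Omega_0$ contribute. We will choose $w$ so that the term $\mathbf k=\mathbf 0$ dominates.

*Step 3: the location of each alias.* The derivatives of $\Phi$ of order $m$ are at most $C_mN^{m+1}$. Integration by parts shows that $\sum_{|\mathbf k|\ge N^3}|F_{\mathbf k}|$ is negligible. Every other nonzero $\mathbf k$ lies in a *shell* $Q^{i-1}\le|\mathbf k|<Q^i$ with $1\le i\le H$.

Regard $\mathbf d$ as a function of $\boldsymbol\zeta$. The gradient of $Q^2\mathbf k\cdot\mathbf d(\boldsymbol\zeta)$ at $\boldsymbol\zeta=\mathbf 0$ is

$$\mathbf v(\mathbf k)=\frac{Q^2}{\nu_0}(-\mathbf k\cdot\mathbf d_\alpha,\ \mathbf k).$$

This vector is linear in $\mathbf k$ and satisfies

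$$\pi_\alpha(\mathbf v(\mathbf k))=0,\qquad Q^2|\mathbf k|/8\le|\mathbf v(\mathbf k)|\le2Q^2|\mathbf k|.\tag{19}$$

Fix a smooth $\chi_1$, supported in $[-2,2]^{D+1}$ and equal to $1$ on $[-1,1]^{D+1}$. Then $F_{\mathbf k}=\int F(\mathbf p-\mathbf x)\,\mathcal K(\mathbf x)\,d\mathbf x$, where

$$\mathcal K(\mathbf x)=\int\chi_1(Q\boldsymbol\zeta)\,\mathrm e\big(\boldsymbol\zeta\cdot\mathbf x+Q^2\mathbf k\cdot\mathbf d(\boldsymbol\zeta)\big)\,d\boldsymbol\zeta,\qquad|\mathcal K|\le1.$$

Subtract from $Q^2\mathbf k\cdot\mathbf d(\boldsymbol\zeta)$ its constant and linear Taylor terms. In the variable $Q\boldsymbol\zeta$, each derivative of the remainder is $O(|\mathbf k|)$ on the support of $\chi_1$. Integrating by parts $m$ times gives

$$|\mathcal K(\mathbf x)|\le C_m\big(Q|\mathbf k|/|\mathbf x+\mathbf v(\mathbf k)|\big)^m.\tag{20}$$

Call $\mathbf k$ in shell $i$ *active* if the ball $\mathcal B(\mathbf p+\mathbf v(\mathbf k),\Gamma Q^{i+1})$ meets $E_{j+1}$. This ball has volume at most $N^{10}$. By (20), the values of $F$ outside it contribute negligibly to $F_{\mathbf k}$. For inactive $\mathbf k$, therefore,

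$$|F_{\mathbf k}|\le N^{10}\tau_{j+1}+\text{a negligible term}.\tag{21}$$

For all $\mathbf k$ in the shells, $|F_{\mathbf k}|\le\|F\|_{L^1}\le CN$.

*Step 4: cancelling the active aliases.* By (19), the ball of an active $\mathbf k$ in shell $i$ meets one of the $c_i$ cells counted in (17). Two indices whose balls meet the same cell differ by at most $24\Gamma Q^{i-1}$. So the rescaled active indices $\mathbf k'=\Gamma Q^{1-i}\mathbf k$ form at most $c_i$ clusters of diameter at most $24\Gamma^2$. They satisfy $\Gamma\le|\mathbf k'|<\Gamma Q$.

Let $\Lambda_i$ be the set of nonzero integer vectors within distance $\Gamma$ of $\mathbf 0$ or of some such $-\mathbf k'$. Then $|\Lambda_i|\le C\Gamma^4c_i$. For $\boldsymbol\lambda\in\Lambda_i$ we have $|\boldsymbol\lambda|\le2\Gamma Q$, so the integer $\boldsymbol\lambda\cdot\boldsymbol\gamma$ is nonzero and has modulus at most $Q^4$. It has at most $4h$ prime factors larger than $\Gamma$.

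Let $n_i$ be the least power of $\Gamma$ with $n_i\ge\Gamma^5c_i$. Then $n_i\le\Gamma^6c_i$, and (17) gives (12). For a uniformly random seed, $P_i$ is uniform on $n_i$ primes, since $n_i$ divides $Q^5$. The probability that $P_i$ divides $\boldsymbol\lambda\cdot\boldsymbol\gamma$ for some $\boldsymbol\lambda\in\Lambda_i$ is at most $4h|\Lambda_i|/n_i\le C/\Gamma$. By a union bound, some seed avoids this event for all $H$ values of $i$. Fix the resulting design.

Fix a smooth $\phi\ge0$ with compact support in $(0,1)^D$ and $\int\phi=1$. Let $w_i$ give weight $\phi(\operatorname{frac}(l\boldsymbol\gamma/P_i))/P_i$ to the $l$-th point of $\Omega_i$. Expand $\phi(\mathbf x)\mathrm e(-\mathbf k'\cdot\mathbf x)$ in a Fourier series on the unit cube and average over $l$. This gives

$$\hat w_i(\mathbf k)=\sum_{\boldsymbol\lambda\in\mathbb Z^D:\ P_i\mid\boldsymbol\lambda\cdot\boldsymbol\gamma}\hat\phi(\mathbf k'+\boldsymbol\lambda).$$

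If $\mathbf k$ is active in shell $i$, every term has $|\mathbf k'+\boldsymbol\lambda|\ge\Gamma$, so $\hat w_i(\mathbf k)$ is negligible. In the same way, $\hat w_i(\mathbf 0)-1$ is negligible. Thus $w=w_1*\dots*w_H$ has mass between $1/2$ and $2$, and $\hat w$ is negligible at every active index.

*Step 5: conclusion.* Insert this $w$ in (18). The term $\mathbf k=\mathbf 0$ has modulus at least $\tau_j/2$. The active terms and the terms with $|\mathbf k|\ge N^3$ have a negligible sum. There are at most $4N^6$ inactive terms. By (21), they contribute at most $8N^{16}\tau_{j+1}=8\tau_j/N$, up to a negligible amount. Since $j<R$ and $R$ depends only on $h$, a large enough $\Gamma_0$ gives

$$C\|\mathbf s\|_{\rm arr}\ge\tau_j/4\ge N^{-4-17R}/4 .$$

This proves (16). ∎

**Remark 3:** Suppose that the responses (2) of a $K$-target scene are known to within $\eta$. By (16), every $K$-sparse scene consistent with them is within $2C_\epsilon N^{C_\epsilon}\eta$ of the true one. The derivative of (2) in $\nu$ is $O(N^3\|\mathbf s\|_2)$, so polynomially many equally spaced tones per transmitter suffice, at the cost of a factor $2$.

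**Remark 4:** For $K\ge\beta^{-D}$ and grids as in Theorem 2, Theorems 2 and 3 locate a transition in the worst-case noise amplification. It is polynomial in $N$ for suitable arrays with $M_tM_r\ge C_\epsilon N^\epsilon\mu(K)$. It is at least $K^{-1/2}\exp(cN^\epsilon)$ for all arrays with $M_tM_r\le cN^{-\epsilon}\mu(K)$. The exponent in (16) grows very rapidly as $\epsilon$ decreases, so Theorem 3 is an asymptotic statement.

## IV. AN EXAMPLE

The following scene shows that the RIP requires order $K$ virtual antennas, even in the wideband model. Take any array and any tones, on a grid with $N_\theta\ge6K$ and $N_\tau\ge6A\beta K+2$. If $D=2$, set the second angular coordinate of all targets to zero.

Choose one transmit-receive pair, and let $d$ be the first coordinate of its virtual position. For $0\le t<6K$, let $r_t$ be the grid delay nearest to $d(6K-t)$. The numbers $r_t+dt$ lie in an interval of length $2/\beta$. Some $K$ of them therefore lie in an interval of length $1/(3\beta)$. Put targets at these $K$ grid points, with amplitudes $\mathrm e((1+\beta/2)(r_t+dt))$.

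At every frequency in the band, the $K$ echoes received by the chosen pair lie within $\pi/6$ of a common phase. Each of its $L/M_t$ samples has squared modulus at least $3K^2/4$. Hence the restricted isometry constant of the column-normalized matrix $\Psi/\sqrt{LM_r}$ satisfies

$$\delta_K\ge\frac{3K}{4M_tM_r}-1 .$$

So $\delta_K<1$ forces $M_tM_r>3K/8$, and thus order $K^{1/2}$ physical antennas. At fixed $\beta$, Theorem 1 with $M_t=M_r$ uses $K^{1/4}$ antennas on a line and $K^{1/3}$ on a plane, up to logarithmic factors.

## V. CONCLUSIONS

For on-grid range-angle scenes on large grids, a wideband MIMO radar needs $\min\{K,(K/\beta)^{D/(D+1)}\}$ virtual antennas, up to logarithmic factors. Random arrays attain this number for each fixed scene, with an efficient decoder and near-oracle noise performance. When $K\ge\beta^{-D}$, explicit arrays attain it within a factor $N^\epsilon$ for all scenes at once, with polynomial noise amplification. We have not shown that a uniform guarantee at this antenna count can be combined with near-oracle stability or with an efficient decoder.
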